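# Minimax Regret for Bandits with Habituation and Recovery Dynamics under Knapsack Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the ROGUE bandit with knapsacks, each arm's reward depends on a state driven by past pulls, and each pull consumes random amounts of limited resources. For $m$ arms, $d$ resources, horizon $T$ and budget $B=bT$, He and Mintz bound the regret against the optimal dynamic policy by $O(b^{-1}\sqrt{mT}\log(mdT))$. They assume that the dynamics are bijective contractions of a compact set, which forces the states to be constant. We treat all contracting dynamics and all budgets. Our algorithm has regret $O(\mathrm{OPT}\sqrt{(m+\log d)/B})$ plus the lower-order term $O((\mathrm{OPT}/B+H)\,m\log^3(mdT))$, where $H$ measures the memory of the dynamics. For bounded rewards the leading term is $O(\sqrt{(m+\log d)T/b})$. We prove that this term is optimal up to a universal constant, and that the memory term $Hm$ is optimal up to logarithms at long horizons.

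## I. INTRODUCTION

Multi-armed bandits model a decision maker who learns about actions by trying them. In applications such as mobile health and advertising, an action also wears out when repeated, recovers when rested, and draws on limited resources. A good policy must then decide both how often and in what order to use each action.

One line of work models the effect of past actions on rewards. Mintz et al. [2] introduced reducing or gaining unknown efficacy (ROGUE) bandits, in which each arm has a hidden state with known dynamics. Li et al. [3] analyze Thompson sampling for them. Recharging [4] and rebounding [5] bandits are related models. None of these has resource constraints. The general way to handle memory is to run an online learner on long blocks, which gives regret of order $T^{2/3}$ [6].

A second line studies bandits with knapsacks. For stationary rewards the optimal regret is $\sqrt{m\,\mathrm{OPT}}+\mathrm{OPT}\sqrt{m/B}$ up to logarithmic factors [7]. There are extensions to concave objectives [8], adversarial outcomes [9] and exogenous drift [10]. Simchi-Levi, Xu and Zhao [11] obtain $\widetilde O(\sqrt T)$ regret with few switches. In these models the order of past pulls does not affect rewards. Constrained Markov decision processes allow such effects, but recent $\widetilde O(\sqrt T)$ bounds [12] assume known costs, permit constraint violation, and grow with the number of states.

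He and Mintz [1] combined the two lines in the ROGUE bandit with knapsacks (ROGUEwK). Their bound of $O(b^{-1}\sqrt{mT}\log(mdT))$ is, to our knowledge, the best available for this model. In this paper we prove

$$
\operatorname{Reg}=O\left(\mathrm{OPT}\sqrt{\frac{m+\ln d}{B}}+\Big(\frac{\mathrm{OPT}}B+H\Big)m\ln^3(mdT)\right).
$$

This improves their theorem in three ways.

- **Scope.** We need neither bijective dynamics nor a budget linear in $T$. Bijectivity excludes all habituation and recovery, and without it the algorithm of [1] can have linear regret (Remark 1).
- **Rate.** In the leading term, $\log T$ disappears, $1/b$ becomes $1/\sqrt b$, and $\ln d$ is added to $m$ instead of multiplying it.
- **Optimality.** We prove lower bounds against the same dynamic benchmark. They match the leading term up to a constant and the memory term up to logarithms.

Our approach has two parts. First, Alon's necklace-splitting theorem [13] turns any fractional plan into a sequence of pulls at a loss of $O(Hm)$, whatever its length. Second, we learn the costs with only polylogarithmically many plans, without losing a logarithm in the leading term.

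The learner builds on known tools. Its first phase explores with a logarithmic barrier, in the spirit of [7], [14]. Its second phase is a game between arms and resources, as in [9]. That phase uses exponential weights [15], the square-root potential of [16], predicted losses [17], and implicit updates on large batches (compare [18]).

Section II states the model. Section III gives the planning results and the algorithm, and Section IV proves the regret bound. Section V proves the lower bounds, and Section VI concludes.

## II. PROBLEM STATEMENT

There are $m\ge2$ arms, $d\ge1$ resources and a known horizon $T$. Every resource has budget $B\in[1,T]$, and we write $b=B/T$. Arm $a$ has a state $x_{a,t}$ in a compact set $\mathcal X$. If arm $a_t$ is pulled in round $t$, then

$$x_{a,t+1}=h_a\big(x_{a,t},\mathbf 1[a_t=a]\big)\quad\text{for every }a.$$

The pull reveals a reward $r_t$ and a consumption vector $c_t\in[0,1]^d$. As in [1], the dynamics $h_a$ and the mean reward functions $g_a$ are known. The initial states and the consumption distributions are unknown.

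We treat time as resource $0$, of which every pull uses exactly $b$. Let $\tau\le T+1$ be the first round in which the total use of some resource exceeds $B$. The regret of a policy is

$$\operatorname{Reg}=\mathrm{OPT}-\mathbb E\sum_{t<\tau}r_t,$$

where $\mathrm{OPT}$ is the expected reward of the best adaptive policy that knows the whole instance.

Let $C_{ja}$ be the mean use of resource $j\in\{0,\dots,d\}$ by arm $a$. For $z\in\mathbb R^m_+$ put $\|z\|_C=\max_j(Cz)_j$, so that $\|z\|_C\ge b\|z\|_1$. Throughout,

$$\Lambda=\ln(4mdT^2).$$

All implied constants are universal, and $c_0$ denotes a sufficiently large universal constant.

### A. Technical Assumptions

**Assumption 1.** Given the past and $a_t=a$, the vector $c_t$ has a fixed distribution depending only on $a$. Given the past, $a_t$ and $c_t$, the reward has mean $g_{a_t}(x_{a_t,t})$.

The coordinates of $c_t$ may be dependent. We need no conditions on the reward likelihood, because our algorithm does not use the observed rewards.

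**Assumption 2.** Each $g_a$ is nonnegative and $L_g$-Lipschitz.

Nonnegativity is the usual convention for knapsack problems. It ensures that exhausting a budget is not a benefit in itself.

**Assumption 3.** Each $h_a(\cdot,\pi)$ maps $\mathcal X$ into $\mathcal X$ and is $L_h$-Lipschitz, with $L_h<1$.

The *memory* of the instance is

$$H=\frac{L_g\operatorname{diam}(\mathcal X)}{1-L_h}.$$

**Remark 1.** The proofs in [1] also use that the dynamics map $\mathcal X$ onto itself. Then $\operatorname{diam}\mathcal X\le L_h\operatorname{diam}\mathcal X$, so $\mathcal X$ is a point and $H=0$.

The algorithm of [1] needs this hypothesis. Take $\mathcal X=[0,1]$ and two arms that use no resources other than time. Let $g_1=0$, $g_2(x)=\frac18+\frac34x$ and $h_2(x,\pi)=(x+1-\pi)/2$. That algorithm maximizes the optimistic reward of the current round, so after initialization it always pulls arm 2 and earns $T/8+O(1)$. Alternating the arms earns at least $T/4-O(1)$.

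### B. Preliminaries: Concentration and Splitting

We use a square-root form of the Chernoff bound, which goes back to Okamoto [19].

**Lemma 1.** *Let $\hat\mu$ be the average of $n$ independent copies of $X\in[0,1]$, where $\mathbb EX=\mu$. Then $\mathbb Ee^{sX}\le\exp(\mu(e^s-1))$ for all real $s$, and*

$$\mathbb P\Big(|\sqrt{\hat\mu}-\sqrt\mu|>\sqrt{\Lambda/n}\Big)\le2e^{-\Lambda}.$$

*Proof.* The first claim follows from convexity. By Chernoff's method, $\hat\mu$ reaches a level $u$ on either side of $\mu$ with probability at most $\exp(-n[u\ln(u/\mu)-u+\mu])$. Since $\ln\sqrt{u/\mu}\ge1-\sqrt{\mu/u}$, the bracket is at least $(\sqrt u-\sqrt\mu)^2$. ∎

Let $N_a$ be the current number of pulls of arm $a$, and let $\hat C$ be the matrix of empirical mean consumptions. Define upper confidence bounds

$$U_{ja}=\Big(\sqrt{\hat C_{ja}}+\sqrt{\Lambda/N_a}\Big)^2 .$$

Let $\mathcal E$ be the event that the deviation in Lemma 1 occurs for no arm, no resource and no sample size $n\le T$. Resource $0$ is deterministic, so a union bound gives $\mathbb P(\mathcal E)\ge1-1/(2T)$. On $\mathcal E$, whenever $1\le N_a\le T$ for all $a$,

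$$0\le\sqrt{(Uy)_j}-\sqrt{(Cy)_j}\le2\sqrt{\Lambda\sum_a y_a/N_a}\qquad\text{for all }y\ge0\text{ and all }j,\tag{1}$$

$$\text{the realized use of each resource is at most }\big(\sqrt{\|N\|_C}+\sqrt{m\Lambda}\big)^2.\tag{2}$$

Both follow from the entrywise bounds and the triangle inequality in $\ell_2$.

**Theorem 1** (Alon [13], continuous form). *Consider $k$ finite measures with densities on an interval, and an integer $Q\ge1$. The interval can be cut at no more than $(Q-1)k$ points, and the pieces divided into $Q$ families, so that each family receives a $1/Q$ share of every measure.*

## III. THE ROGUEwK-PD ALGORITHM

### A. Relation of Fractional Plans and Pull Sequences

A *word* $\sigma$ is a finite sequence of arms, and $n(\sigma)\in\mathbb Z_+^m$ counts its pulls. Let $R(\sigma;x)$ be its total mean reward from the joint initial state $x$, and put $R(\sigma)=\min_xR(\sigma;x)$. If a word is run from two joint states, the mean rewards of its $i$-th pull differ by at most $L_gL_h^{i-1}\operatorname{diam}\mathcal X$. Hence

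$$R(\sigma)\le R(\sigma;x)\le R(\sigma)+H.\tag{3}$$

For $z\in\mathbb R_+^m$ define

$$F(z)=\max\Big\{\sum_\sigma\alpha_\sigma R(\sigma):\ \alpha\ge0,\ \sum_\sigma\alpha_\sigma n(\sigma)=z\Big\},\tag{4}$$

where $\sigma$ ranges over the nonempty words of length at most $T$. This linear program is feasible and bounded, and the learner knows it. The function $F$ is continuous, nonnegative, concave and positively homogeneous. It is therefore also nondecreasing. Let

$$\nu=\max\{F(y):y\ge0,\ \|y\|_C\le1\},$$

and fix a maximizer $y^*$. Thus $\nu$ is the best reward per unit of budget.

**Proposition 1.**

*(a) $\mathrm{OPT}\le\nu(B+1)+H$.*

*(b) For every $n\in\mathbb Z^m_+$ there is a word $\sigma$ with $n(\sigma)=n$ and $R(\sigma)\ge F(n)-3H(m+1)$.*

*Proof.* (a) Let $\sigma$ be the random word that a policy plays in rounds $1,\dots,\min(\tau,T)$. It uses at most $B+1$ of each resource, so $\|\mathbb En(\sigma)\|_C\le B+1$ by optional stopping. By (3) and Jensen's inequality, the policy earns at most

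$$\mathbb EF(n(\sigma))+H\le F(\mathbb En(\sigma))+H\le\nu(B+1)+H.$$

(b) At $z=n$ the constraints in (4) have integer data, so some optimal $\alpha$ is rational. Let $Q$ be a common denominator. Concatenate $Q\alpha_\sigma$ copies of every word $\sigma$, and run the result from a fixed state. This long word has counts $Qn$ and earns at least $QF(n)$.

Put $\underline g_a=\min_xg_a(x)$. The *excess* of a pull of arm $a$ is its mean reward minus $\underline g_a$, and it lies in $[0,H]$. Represent the pulls of the long word by consecutive unit intervals. Define $m+1$ measures, whose densities are the indicators of the $m$ arms and the excess.

Theorem 1 produces at most $(Q-1)(m+1)+1\le Q(m+1)$ pieces. Some family therefore consists of at most $m+1$ intervals. It contains measure $n_a$ of each arm $a$ and excess at least $F(n)-\underline g^\top n$.

From each of these intervals keep the pulls that lie wholly inside it. This loses at most $2H$ of excess per interval. Concatenate the resulting subwords. By (3), each loses at most a further $H$, whatever state it now starts from. Finally, append pulls until the counts equal $n$. These have nonnegative excess. From every initial state, the resulting word earns at least $F(n)-3H(m+1)$. ∎

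We write $\mathrm{Play}(z)$ for the *batch* that pulls a word maximizing $R(\sigma)$ subject to $n(\sigma)=\lceil z\rceil$. If completed, the batch has mean reward at least $F(z)-3H(m+1)$ from any state. Its mean use of resource $j$ is at most $(Cz)_j+m$.

### B. Algorithm Details

The algorithm has three phases. Phase I spends about a $1/\Lambda$ fraction of the budget to find a good reference plan $w$. Phase II is a primal–dual (PD) method that earns the reward of $w$ at nearly the least possible cost. Phase III spends the remaining budget on $w$.

If $F\equiv0$ or $B<c_0m\Lambda^3$, every policy satisfies our main bound, so assume otherwise. Put

$$\beta_k=450\,m\Lambda\cdot2^{\max(k,0)},\qquad\delta_k=\sqrt{\beta_0/\beta_k},\qquad k_0=\lceil2\log_2T\rceil,$$

and let $K$ be the largest integer with $\beta_K\le B/\Lambda$. The other parameters are

$$\epsilon=\sqrt{\frac{m+\ln(d+1)}B},\quad\eta=\frac{\ln(d+1)}{\epsilon B},\quad\delta=\delta_K,\quad\kappa=2\sqrt{\frac\Lambda{\beta_K}},\quad M=\lceil128\Lambda^3\rceil,$$

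$$B_1=m+\sum_{k=-k_0}^K(\beta_k+m),\qquad B_2=(1-4\delta)B-B_1-mM,\qquad\beta=B_2/M.$$

Since $B/(2\Lambda)<\beta_K\le B/\Lambda$ and $c_0$ is large, we have $K\ge1$, $B_1=O(B/\Lambda)$ and $B_2>0$. Direct substitution also gives

$$450\le\frac{\delta^2B}{m\Lambda^2}\le900,\qquad\eta\le\epsilon\le\delta\le\frac14,\qquad\kappa\sqrt{3m}\le\frac\delta6,\qquad\kappa^2\beta\Lambda\le\frac1{16}.\tag{5}$$

Phase II uses the last plan $w$ of Phase I, its value $f=F(w)$, and the matrix $U$ frozen at the end of Phase I. It chooses plans from the compact convex set

$$\mathcal Y=\Big\{p\ge0:\ F(p)\ge f,\ \ \sum_a\frac{p_a}{w_a}\le3m,\ \ \|Up\|_\infty\le1+\delta\Big\}.$$

Its potentials for arms and for resources are

$$\Phi(p)=\frac1\epsilon\sum_a\Big(-2\sqrt{\frac{p_a}{w_a}}+\frac1\Lambda\,\frac{p_a}{w_a}\ln\frac{p_a}{w_a}\Big),\qquad\Psi(s)=\frac1\eta\ln\sum_{j=0}^de^{\eta s_j}.$$

The square root in $\Phi$ will absorb fresh sampling noise, and the small entropy term will absorb the error in $U$.

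Call the entry $(j,a)$ *settled* if $U_{ja}w_a\ge\kappa^2/\epsilon^2$, and *open* otherwise. Settled entries are already known to relative accuracy $O(\epsilon)$, and we do not estimate them again. This prevents one noisy batch from moving the plan too far.

**Algorithm 1: ROGUEwK-PD**

*Phase I.* Pull each arm once. For $k=-k_0,\dots,K$:

1. Compute $U$ from all observations so far.
2. Let $y_k$ maximize $\ln F(y)+\frac{\delta_k}m\sum_a\ln y_a$ over $y>0$ with $\|Uy\|_\infty\le1$.
3. Run $\mathrm{Play}(\beta_ky_k)$.

*Phase II.* Set $w=y_K$, update and freeze $U$, and set $S_0=0$. If $w\notin\mathcal Y$, play arbitrarily from now on. Otherwise, for $i=1,\dots,M$:

4. Let $p_i$ minimize $\Phi(p)+\sum_{l<i}\ell_l^\top p+\Psi(S_{i-1}+\beta Up)$ over $\mathcal Y$.
5. Set $\lambda_i=\nabla\Psi(S_{i-1}+\beta Up_i)$, a probability vector on the resources.
6. Run $\mathrm{Play}(\beta p_i)$. Add its realized consumption to $S_{i-1}$ to obtain $S_i$.
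7. Let $G_i$ equal $U$ on settled entries and this batch's sample means on open entries. Set $\ell_i=\beta G_i^\top\lambda_i$.

*Phase III.*

8. Let $\Gamma$ be the smallest remaining budget among resources $0,\dots,d$, and put $\beta'=(1-\delta)\Gamma-\epsilon B-m$. If $\beta'>0$, run $\mathrm{Play}(\beta'w)$. Afterwards play arbitrarily.

The algorithm uses $O(\Lambda^3)$ batches.

## IV. REGRET ANALYSIS FOR ROGUEwK-PD

We analyze the algorithm as if it completed every batch regardless of the budget. We then show that, with high probability, no budget is exceeded during these batches.

Let $\mathcal E_1\supseteq\mathcal E$ be the event that the bounds defining $\mathcal E$ hold for all sample sizes reached in Phase I. This event is determined by Phase I. Since $U_{0a}\ge b$ always holds, Phase I makes at most $B_1/b\le T$ pulls.

We first show that the plans of Phase I are nearly optimal and sample the arms that $y^*$ needs.

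**Proposition 2.** *On $\mathcal E_1$, every $y_k$ satisfies $\|y_k\|_C\le1$. For $1\le k\le K$,*

$$F(y_k)\ge(1-2\delta_k)\nu,\qquad\sum_ay^*_a/y_{k,a}\le3m.$$

*Consequently,*

$$\sum_k\beta_kF(y_k)\ge\nu B_1-O\Big(\nu\sqrt{\beta_0\beta_K}+\nu m\Lambda^2\Big).\tag{6}$$

*Proof.* Since $C\le U$, we have $\|y_k\|_C\le1$ and hence $F(y_k)\le\nu$.

Move from $y_k$ toward the feasible point $v=y^*/\|Uy^*\|_\infty$. Optimality of $y_k$ and concavity of $F$ give

$$\frac{F(v)}{F(y_k)}-1+\frac{\delta_k}m\sum_a\Big(\frac{v_a}{y_{k,a}}-1\Big)\le0.$$

Let $\chi_k=\sum_ay_a^*/N_a$, with the counts taken just before batch $k$. Homogeneity and (1) yield

$$\frac\nu{F(y_k)}+\frac{\delta_k}m\sum_a\frac{y_a^*}{y_{k,a}}\le(1+\delta_k)\big(1+2\sqrt{\Lambda\chi_k}\big)^2.\tag{7}$$

After batch $k$ we have $N\ge\beta_ky_k$. For $k\le0$ we have $\delta_k=1$, so (7) implies

$$\chi_{k+1}\le\frac{4m+16m\Lambda\chi_k}{\beta_0}\le\frac{4m}{\beta_0}+\frac{\chi_k}2.$$

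Initially $\chi_{-k_0}=\|y^*\|_1\le1/b\le T$. Therefore $\chi_1\le8m/\beta_0+1/T\le18m/\beta_1$.

Now suppose that $k\ge1$ and $\chi_k\le18m/\beta_k$. Then $\sqrt{\Lambda\chi_k}\le\delta_k/5$, so the right side of (7) is at most $(1+\delta_k)^2\le1+3\delta_k$. This gives $F(y_k)\ge\nu/(1+\delta_k)^2\ge(1-2\delta_k)\nu$. Since $\nu/F(y_k)\ge1$, it also gives $\sum_ay^*_a/y_{k,a}\le3m$. Hence $\chi_{k+1}\le3m/\beta_k\le18m/\beta_{k+1}$, which closes the induction.

Finally, (6) follows from $\sum_{k\ge1}\delta_k\beta_k\le4\sqrt{\beta_0\beta_K}$ and $B_1-\sum_{k\ge1}\beta_k=O(m\Lambda^2)$. ∎

The plans of Phase II have total value at least $fB_2$. An optimal plan would need budget $fB_2/\nu$ to reach that value. The next proposition shows that Phase II uses little more.

**Proposition 3.** *Condition on any outcome of Phase I in $\mathcal E_1$. Then $w\in\mathcal Y$ and*

$$\mathbb E\|S_M\|_\infty\le fB_2/\nu+21\epsilon B+2mM.$$

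*Proof.* Write $\mathbb E_i$ for expectation given the history before batch $i$.

*Step 1: consequences of Phase I.* Since $N\ge\beta_Kw$, inequality (1) gives

$$0\le\sqrt{U_{ja}w_a}-\sqrt{C_{ja}w_a}\le\kappa,\tag{8}$$

$$0\le\sqrt{(Up)_j}-\sqrt{(Cp)_j}\le\kappa\sqrt{3m}\le\delta/6\qquad\text{if }p\ge0,\ \sum_ap_a/w_a\le3m.\tag{9}$$

By (9) and Proposition 2, both $w$ and $u=(f/\nu)y^*$ belong to $\mathcal Y$. The point $w$ is strictly positive and $\Phi$ has slope $-\infty$ at a zero coordinate, so every $p_i$ is strictly positive. In particular, each batch samples every arm.

The matrix $C'=\mathbb E_iG_i$ equals $U$ on settled entries and $C$ on open entries. On a settled entry, (8) gives $\sqrt{C_{ja}}\ge(1-\epsilon)\sqrt{U_{ja}}$. Hence

$$C\le C'\le(1+4\epsilon)C.\tag{10}$$

*Step 2: the resource potential.* We have $(Cp_i)_j\le2$ and $e^\eta-1\le\eta(1+\epsilon)$. Jensen's inequality and Lemma 1 therefore give

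$$\mathbb E_i\Psi(S_i)\le\Psi(S_{i-1}+\beta Cp_i)+2\epsilon\beta+2m.$$

By (9), the coordinates of $(U-C)p_i$ lie in $[0,\kappa\sqrt{24m}]$. Apply Hoeffding's lemma under the distribution $\lambda_i$, and then convexity of $\Psi$:

$$
\begin{aligned}
\Psi(S_{i-1}+\beta Cp_i)&\le\Psi(S_{i-1}+\beta Up_i)+\beta\lambda_i^\top(C-U)p_i+3\eta\beta^2\kappa^2m\\
&\le\Psi(S_{i-1})+\beta\lambda_i^\top Cp_i+\epsilon\beta .
\end{aligned}
$$

The last term was bounded using $\eta m\le\Lambda\epsilon$ and (5). Since $\Psi(0)=\epsilon B$ and $\Psi(s)\ge\max_js_j$, summing over batches gives

$$\mathbb E\|S_M\|_\infty\le\beta\sum_i\mathbb E\,\lambda_i^\top Cp_i+4\epsilon B+2mM.\tag{11}$$

*Step 3: the arm potential.* Let $D$ be the Bregman divergence of $\Phi$, and define

$$e_i=\ell_i-\beta U^\top\lambda_i,\qquad Z_i=\max_{p\in\mathcal Y}\{e_i^\top(p_i-p)-D(p,p_i)\},$$

$$P_i=\min_{p\in\mathcal Y}\Big\{\Phi(p)+\sum_{l\le i}\ell_l^\top p\Big\},\qquad J_i(p)=\Phi(p)+\sum_{l<i}\ell_l^\top p+\beta\lambda_i^\top Up.$$

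At $p_i$, the function $J_i$ has the same gradient as the objective in line 4. First-order optimality thus gives, for all $p\in\mathcal Y$,

$$J_i(p)\ge J_i(p_i)+D(p,p_i)\ge P_{i-1}+\beta\lambda_i^\top Up_i+D(p,p_i).$$

Add $e_i^\top p$ and minimize over $p$. This yields $P_i\ge P_{i-1}+\ell_i^\top p_i-Z_i$. Telescoping, we obtain

$$\sum_i\ell_i^\top(p_i-u)\le\Phi(u)-\min_{\mathcal Y}\Phi+\sum_iZ_i\le8\epsilon B+\sum_iZ_i.\tag{12}$$

For the last inequality, note that $\sum_a\rho_a\le3m$ implies $\sum_a\sqrt{\rho_a}\le\sqrt3\,m$ and $-m/e\le\sum_a\rho_a\ln\rho_a\le3m\Lambda$. So $\Phi$ varies by at most $8m/\epsilon\le8\epsilon B$ on $\mathcal Y$.

*Step 4: we show that $\mathbb E_iZ_i\le5\epsilon\beta$.* Fix $i$, and write $\lambda=\lambda_i$, $\rho_a=p_{i,a}/w_a$ and $\rho'_a=p_a/w_a$. Then

$$D(p,p_i)=\sum_a\frac{(\sqrt{\rho_a}-\sqrt{\rho_a'})^2}{\epsilon\sqrt{\rho_a}}+\frac1{\epsilon\Lambda}\sum_a\Big(\rho_a'\ln\frac{\rho_a'}{\rho_a}-\rho_a'+\rho_a\Big).\tag{13}$$

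In this step, sums over $j$ run over the open entries of column $a$. Put $\mu_a=\sum_j\lambda_jC_{ja}$ and $\hat\mu_a=\sum_j\lambda_jG_{i,ja}$. We split $w_ae_{i,a}=\xi_a+\zeta_a$ into noise and bias:

$$\xi_a=\beta w_a(\hat\mu_a-\mu_a),\qquad\zeta_a=\beta w_a\sum_j\lambda_j(C_{ja}-U_{ja}).$$

Thus $e_i^\top(p_i-p)=\sum_a(\xi_a+\zeta_a)(\rho_a-\rho'_a)$. We pair the noise with the first sum in (13) and the bias with the second.

Consider the noise. The variable $\hat\mu_a$ averages at least $\beta w_a\rho_a$ independent copies of a $[0,1]$-valued variable with mean $\mu_a$. Hence $\mathbb E_i\xi_a^2\le\beta w_a\mu_a/\rho_a$. Only open entries appear in $\mu_a$, so $\mu_aw_a\le\kappa^2/\epsilon^2$. By Lemma 1 and (5), except with probability $2me^{-\Lambda}$, every arm satisfies

$$\xi_a\ge-2\sqrt{\frac{\beta w_a\mu_a\Lambda}{\rho_a}}\ge-\frac1{2\epsilon\sqrt{\rho_a}}.$$

In that case, with $s=\sqrt{\rho_a}-\sqrt{\rho_a'}$,

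$$\xi_a(\rho_a-\rho_a')-\frac{s^2}{\epsilon\sqrt{\rho_a}}=2\xi_a\sqrt{\rho_a}\,s-\Big(\xi_a+\frac1{\epsilon\sqrt{\rho_a}}\Big)s^2\le2\epsilon\xi_a^2\rho_a^{3/2}.$$

The expected sum of these bounds is at most

$$2\epsilon\beta\sum_a\mu_aw_a\sqrt{\rho_a}\le\epsilon\beta\sum_a\mu_a(w_a+p_{i,a})\le3\epsilon\beta.$$

On the exceptional event, the noise contributes at most $\beta(\|p_i\|_1+\|p\|_1)\le4\beta/b$. This adds at most $2\beta/(BT)\le\epsilon\beta$ to the expectation.

Now consider the bias. By (8), $|\zeta_a|\le2\beta\kappa\sum_j\lambda_j\sqrt{U_{ja}w_a}$. Openness and Jensen's inequality give, respectively,

$$\epsilon\Lambda|\zeta_a|\le2\kappa^2\beta\Lambda\le1,\qquad\zeta_a^2\le4\beta^2\kappa^2w_a(U^\top\lambda)_a.$$

Over $\rho_a'\ge0$, the maximum of $\zeta_a(\rho_a-\rho_a')$ minus the corresponding entropy term in (13) is

$$\frac{\rho_a}{\epsilon\Lambda}\big(e^{-\epsilon\Lambda\zeta_a}-1+\epsilon\Lambda\zeta_a\big)\le\epsilon\Lambda\rho_a\zeta_a^2.$$

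These terms sum to at most $4\epsilon\Lambda\beta^2\kappa^2\,\lambda^\top Up_i\le\epsilon\beta/2$. Altogether, $\mathbb E_iZ_i\le5\epsilon\beta$.

*Step 5: conclusion.* By (10), we have $\mathbb E_i\ell_i^\top p_i\ge\beta\lambda_i^\top Cp_i$ and $\mathbb E_i\ell_i^\top u\le(1+4\epsilon)\beta f/\nu$. Taking expectations in (12) gives

$$\beta\sum_i\mathbb E\,\lambda_i^\top Cp_i\le fB_2/\nu+17\epsilon B.$$

Substituting into (11) proves the proposition. ∎

We can now prove the main result. It includes a *short variant* of the algorithm, which accepts a logarithm in the leading term in exchange for smaller additive terms. This variant runs only Phase I. It continues doubling, and shortens its last batch, so that $B_1$ is as large as possible subject to $B_1\le(\sqrt B-\sqrt{m\Lambda})^2$.

**Theorem 2.** *Under Assumptions 1–3, for every $1\le B\le T$, ROGUEwK-PD satisfies*

$$\operatorname{Reg}=O\left(\mathrm{OPT}\sqrt{\frac{m+\ln d}B}+\mathrm{OPT}\,\frac{m\Lambda^3}B+Hm\Lambda^3\right).\tag{14}$$

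*The short variant satisfies*

$$\operatorname{Reg}=O\left(\mathrm{OPT}\sqrt{\frac{m\Lambda}B}+\mathrm{OPT}\,\frac{m\Lambda^2}B+Hm\Lambda\right).\tag{15}$$

*Proof.* Put $\Delta=\epsilon B+m\Lambda^3$.

*The budgets are respected.* By (5), for all $s\ge0$,

$$(\sqrt s+\sqrt{m\Lambda})^2\le(1+\delta)s+2m\Lambda/\delta\le(1+\delta)s+\epsilon B.\tag{16}$$

On $\mathcal E$, the counts after Phase II satisfy

$$\|N\|_C\le B_1+(1+\delta)B_2+mM\le(1-3\delta)B.$$

In particular, $\|N\|_1\le T$. By (2) and (16), the realized use of each resource is at most $(1-2\delta)B+\epsilon B\le B$.

Let $\mathcal E'$ be the analogue of $\mathcal E$ for the fresh samples of Phase III. If that phase runs its batch, then on $\mathcal E\cap\mathcal E'$ it uses at most $(1+\delta)(\beta'+m)+\epsilon B\le\Gamma$ of each resource. So all batches finish within budget on $\mathcal E\cap\mathcal E'$, which has probability at least $1-1/T$.

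*The plans have nearly optimal value.* Condition on an outcome of Phase I in $\mathcal E_1$. The total $F$-value of all batches is at least

$$W=\sum_k\beta_kF(y_k)+fB_2+f\max(\beta',0),$$

and $0\le W\le2\nu B$. By (6), the first term is at least $\nu B_1-O(\nu\Delta)$.

Put $\Gamma_0=B-B_1-fB_2/\nu$. Since $(1-2\delta)\nu\le f\le\nu$, we have $0\le\Gamma_0\le6\delta B+mM$. Hence $\delta\Gamma_0=O(\Delta)$.

By (2) and (16), Phase I uses at most $(1+\delta)B_1+\epsilon B$ of each resource. This is $B_1+O(\Delta)$, because $\delta B_1=O(\sqrt{mB})$. Proposition 3 now gives $\mathbb E\Gamma\ge\Gamma_0-O(\Delta)$. Therefore

$$f\,\mathbb E\beta'\ge(1-3\delta)\nu\Gamma_0-O(\nu\Delta)\ge\nu\Gamma_0-O(\nu\Delta).$$

Adding the three terms, the conditional expectation of $W$ is at least

$$\nu B_1+fB_2+\nu\Gamma_0-O(\nu\Delta)=\nu B-O(\nu\Delta).$$

*From plans to rewards.* Mean rewards are nonnegative, so restricting to $\mathcal E\cap\mathcal E'$ costs $O(\nu B/T)$ in expectation. By Proposition 1(b), each of the $O(\Lambda^3)$ batches loses at most $3H(m+1)$. The expected reward is thus at least

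$$\nu(B-c\Delta)-O(Hm\Lambda^3)$$

for a universal $c$. If $c\Delta\ge B$, then (14) follows from $\operatorname{Reg}\le\mathrm{OPT}$. Otherwise it follows by substituting $\nu\ge(\mathrm{OPT}-H)/(B+1)$ from Proposition 1(a).

*The short variant.* We may assume $B\ge c_0m\Lambda^2$, since otherwise every policy satisfies (15). By (2), its batches finish within budget on $\mathcal E$. The proof of Proposition 2 still applies, and the last batch has size at most $2B$ before shortening. Moreover, $B_1\ge B-2\sqrt{m\Lambda B}-m$. So (6) gives total value at least $\nu B-O(\nu\sqrt{m\Lambda B}+\nu m\Lambda^2)$. There are $O(\Lambda)$ batches, and (15) follows as above. ∎

**Remark 2.** Suppose mean rewards are at most $1$. For fixed $m,d,b,H$ and $T\to\infty$, the bound (14) is $O(\sqrt{(m+\ln d)T/b})$, compared with $O(b^{-1}\sqrt{mT}\log(mdT))$ in [1].

The comparison also holds at short horizons. Use $\operatorname{Reg}\le\mathrm{OPT}$ and $\min(1,s)\le\sqrt s$ in (15) to obtain

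$$\operatorname{Reg}=O\big(\Lambda(\sqrt{mT/b}+Hm)\big).\tag{17}$$

In the case $H=0$ covered by [1], this is never worse than the rate proved there.

## V. LOWER BOUNDS

Let $\mathcal R^*$ be the minimax regret over instances with parameters $m,d,B,T$, mean rewards in $[0,1]$ and memory at most $H$. The policy is given the functions $g_a$ and $h_a$. The $\sqrt m$ term below is due to Badanidiyuru, Kleinberg and Slivkins [7]. We include a version of their argument because the memory bound builds on it.

**Theorem 3.** *Suppose that $c_0(m+\ln d)\le B\le T/8$.*

*(a) $\mathcal R^*=\Omega\big(T\sqrt{(m+\ln d)/B}\big)$, already for $H=0$.*

*(b) If also $m\ge c_0$, $H\ge1$ and $T\ge c_0mH^{3/2}$, then $\mathcal R^*=\Omega(mH)$.*

*Proof.* Fix a policy. Let $\mathcal D(q)$ be the law of $2b+\frac12\mathrm{Bernoulli}(q)$. In every instance below, each pull uses at least $2b$ of resource 1. Hence $\tau\le T/2+1$, and time is never the resource that runs out. Let $n_a$ count the pulls of arm $a$ through round $\tau$. Rewards equal their means, and $\theta\le1/2$ is a parameter.

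*Arms.* Let $g_a\equiv1$, and leave resources $2,\dots,d$ unused. In instance $0$, every arm has consumption law $\mathcal D(2b)$, with mean $3b$. In instance $i$, arm $i$ instead has law $\mathcal D(2b(1-\theta))$, with mean $b(3-\theta)$. The KL divergence of the first law from the second is at most $6b\theta^2$.

Optional stopping gives

$$B\le\mathbb E_i\big[b(3-\theta)\tau+b\theta(\tau-n_i)\big]\le B+1.$$

Comparing with the policy that always pulls $i$, we obtain

$$\operatorname{Reg}_i\ge\frac\theta3\,\mathbb E_i(\tau-n_i)-\frac1b,\qquad\mathbb E_i\tau\ge\frac T3.\tag{18}$$

Since $\mathbb E_0\tau\le(B+1)/(3b)$, some arm has $\mathbb E_0n_i\le2T/(5m)$. Take $\theta=\frac1{20}\sqrt{m/B}$. By the chain rule, the KL divergence between the histories in instances $0$ and $i$ is at most $0.006$. Pinsker's inequality then gives

$$\mathbb E_in_i\le T/5+0.055(T/2+1)\le T/4.$$

Thus $\operatorname{Reg}_i\ge\theta T/36-1/b=\Omega(T\sqrt{m/B})$.

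*Resources.* We may assume $d\ge256$, since otherwise the previous bound proves (a). Let $g_a\equiv1$, $s=\sqrt{\ln d/B}$ and $\theta=60s$. Every arm other than arm 1 uses exactly $3b$ of each resource $1,\dots,d$. In instance $0$, arm 1 has independent consumption coordinates with law $\mathcal D(2b(1-\theta))$. In instance $j$, coordinate $j$ instead has law $\mathcal D(2b(1+\theta))$.

First consider always pulling arm 1 in instance $0$. Let $V_j(t)$ be its cumulative use of resource $j$, and put $\mu=b(3-\theta)$. By Lemma 1,

$$\sum_{j=1}^d\exp\big(sV_j(t)-(e^s-1)\mu t\big)$$

is a supermartingale. Optional stopping and Jensen's inequality give $sB-s(1+s)\mu\,\mathbb E\tau\le\ln d$. For this benchmark policy, therefore,

$$\mathbb E\tau\ge(1-2s)B/\mu\ge T/3+\theta T/11.$$

In instance $j$, avoiding arm 1 earns at least $T/3-1$. Applying optional stopping to the learner's use of resource $1$ and resource $j$, respectively, gives

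$$\operatorname{Reg}_0\ge\frac{\theta T}{11}-\frac\theta3\mathbb E_0n_1-\frac1b,\qquad\operatorname{Reg}_j\ge\frac\theta3\mathbb E_jn_1-\frac1b.$$

Put $n_*=\lfloor\ln d/(44b\theta^2)\rfloor=\lfloor T/158400\rfloor$. If $\mathbb P_0(n_1\ge n_*)\le1/4$, then $\mathbb E_0n_1\le T/7$ and $\operatorname{Reg}_0=\Omega(\theta T)$.

Otherwise, consider the first $n_*$ consumption vectors of arm 1. Together with the policy's randomness, they determine whether $n_1\ge n_*$. Under instance $0$, their likelihood ratios for instances $1,\dots,d$ are independent and have mean one. The average of these ratios has variance at most

$$d^{-1}(1+22b\theta^2)^{n_*}\le d^{-1/2}.$$

The corresponding mixture is therefore within total variation $\frac12d^{-1/4}\le\frac18$ of instance $0$. So some $j$ has $\mathbb P_j(n_1\ge n_*)\ge1/8$, and $\operatorname{Reg}_j=\Omega(\theta T)$. In both cases $1/b$ is absorbed because $B$ is large. This proves (a).

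*Memory.* Use the consumptions of the first construction, with $\theta=1/(4\sqrt H)$. Give every arm the warm-up dynamics

$$\mathcal X=[0,1],\qquad h(x,\pi)=(1-1/H)x+\pi/H,\qquad g(x)=x,$$

starting from $0$. The memory is exactly $H$. An arm pulled $n$ times earns at most $n-\phi(n)$, where $\phi(n)=H(1-(1-1/H)^n)$. Equality holds for consecutive pulls, and $\phi\le H$. The argument for (18) now gives

$$\operatorname{Reg}_i\ge\mathbb E_i\Big[\frac\theta3(\tau-n_i)+\sum_a\phi(n_a)\Big]-H-\frac1b.\tag{19}$$

Let $A_i$ be the event that arm $i$ is among the first $\lfloor m/2\rfloor$ arms to reach $\lceil H\rceil$ pulls. Some $i$ has $\mathbb P_0(A_i)\le1/2$. This event depends on the samples of arm $i$ only through the first $\lceil H\rceil$ of them. Their KL divergence is at most $12b\theta^2H\le3/32$, so $\mathbb P_i(A_i)\le3/4$. Markov's inequality applied to consumption gives $\mathbb P_i(\tau\le T/30)\le1/10$.

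With probability at least $3/20$, therefore, $A_i$ fails and $\tau>T/30$. On that event, one of the following holds.

- Arm $i$ has $n_i\le H$. Then $\theta(\tau-n_i)/3\ge\theta T/180=\Omega(mH)$.
- At least $\lfloor m/2\rfloor$ arms reach $\lceil H\rceil$ pulls. Then $\sum_a\phi(n_a)\ge\lfloor m/2\rfloor H/2$.

So (19) is at least $cmH-H-1/b$ for a universal $c>0$. The term $H$ is absorbed because $m\ge c_0$. The term $1/b$ is absorbed unless $mH=O(1/b)$, and in that case (a) already implies (b). ∎

**Corollary 1.** *If $c_0\,m(1+H^2)\Lambda^6\le B\le T/8$, then*

$$\mathcal R^*=\Theta\left(\sqrt{\frac{(m+\ln d)\,T}{b}}\right).$$

*Under the hypotheses of Theorem 3(b), $\mathcal R^*$ is within a factor $O(\Lambda)$ of $\sqrt{mT/b}+mH$.*

*Proof.* In the first regime, $\mathrm{OPT}\le T$ and both additive terms of (14) are at most $T\sqrt{m/B}$. Theorem 3(a) gives the matching lower bound. The second claim follows from (17) and Theorem 3. ∎

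**Remark 3.** Once bijectivity is dropped, no algorithm attains the explicit bound of [1], whose memory term is $2H$. Take $m=H$, $d=1$, $b=1/8$ and $T=\lceil c_0H^{5/2}\rceil$. That bound is then $O(H^{7/4}\log H)$, whereas Theorem 3(b) gives $\Omega(H^2)$.

## VI. CONCLUSION

For bandits with contracting habituation and recovery dynamics under knapsack constraints, the minimax regret at large budgets $B\le T/8$ is $\Theta(\sqrt{(m+\ln d)T/b})$. The dynamics add a term of order $Hm$, up to logarithmic factors.

These guarantees are statistical. The algorithm solves the planning problem (4), which has exponentially many variables, and we do not claim polynomial running time. Efficient planning, the exact logarithmic factors in the additive terms, and unknown dynamics are left open.
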